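# TWO-STAGE ESTIMATION OF LIMITED DEPENDENT VARIABLE MODELS WITHOUT A CONSISTENT FIRST STAGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage conditional maximum likelihood handles endogeneity by adding a first-stage residual to the structural equation. When the number of instruments is proportional to the sample size, this residual does not converge to the disturbance it replaces. This paper shows that, with a normal first stage, the structural parameters can nevertheless be estimated from exact moment conditions. For an unknown monotone link and strong instruments, the index coefficients are estimated at rate $n^{-1/2+o(1)}$, and at rate $n^{-1/2}$ under an explicit bound on the leverages. For the simultaneous probit model, a closed-form estimator is asymptotically normal without that bound, even with two observations per instrument. Under many weak instruments it attains the minimax rate of the linear model in which the latent variable is observed. Both estimators allow fixed effects in the structural equation. Standard errors and tests are provided.

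## 1. INTRODUCTION

The two-stage conditional maximum likelihood (2SCML) method of Vuong (1984) estimates a marginal model and then a conditional one. Its best known applications are to the simultaneous probit and Tobit models (Rivers and Vuong (1988), Smith and Blundell (1986)). There one regresses the endogenous variable on $k$ instruments and enters the residual in the second stage. Blundell and Powell (2004) developed a semiparametric version.

In the linear model, estimation of the structural equation does not require a consistent first stage. Limited information maximum likelihood and jackknife estimators remain consistent when $k$ is proportional to the sample size $n$ (Bekker (1994), Angrist, Imbens and Krueger (1999)). Consistent estimation is possible as soon as the concentration parameter grows faster than $\sqrt k$, and this condition is necessary (Chao and Swanson (2005), Mikusheva and Sun (2022)).

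The theory for nonlinear second stages is much weaker. Hahn and Hausman (2021) characterize the many-instrument bias of the control variable approach and exhibit the problems of cross-fitting. Cattaneo, Jansson and Ma (2019) remove the bias when $k=O(\sqrt n)$. Fernández-Val and Vella (2011) remove it in long panels, and Seong (2022) regularizes the first stage of the probit model. Bonhomme, Jochmans and Weidner (2026) construct moments that are orthogonal to any order $q$, so that the nuisance parameters need only converge faster than $n^{-1/(2q+2)}$. All these methods require the first-stage error to vanish. The jackknife estimator of Bibaut, Kallus and Lal (2024) does not, but it relies on an additive structural error.

This paper treats the case in which the first-stage error does not vanish. The outcome depends on an index $\gamma Y+x'\beta+\lambda v$, where $v$ is the first-stage disturbance. We assume that $v$ is normal and that $\gamma+\lambda\ne0$. Theorem 1 gives a nearly parametric rate when the link is unknown. Theorem 2 gives a closed-form estimator for the probit model, and Theorem 3 shows that its rate cannot be improved even by observing the latent variable.

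The results rest on two identities, Lemmas 2 and 3. The first reweights a pair of observations so that their outcomes become exchangeable. The second shows that the probit model implies restrictions that are polynomial in the unknown first-stage means and that identify the structural parameters.

Several ideas are borrowed. Moment conditions free of incidental parameters are the subject of Bonhomme (2012). Pairwise symmetry is used by Honoré and Powell (1994), and $v$ plays a role similar to that of the special regressor in Honoré and Lewbel (2002). Lemma 3 uses the integration by parts of Stein (1981), and is a binary counterpart of Amemiya's (1973) relation between truncated normal moments. The correction for normal noise is that of Stefanski (1989) and Nakamura (1990). Its combination with polynomial approximation follows Cai and Low (2011). The variance estimator adapts the leave-out idea of Kline, Saggio and Sølvsten (2020).

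Section 2 gives the assumptions. Section 3 derives the asymptotic properties of the estimators, and Section 4 the lower bound. Section 5 considers tests, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

## 2. NOTATION AND BASIC ASSUMPTIONS

The sample is arranged in $n$ blocks of fixed size $L$. The investigator chooses the blocks, which serve only for differencing. Block $i$ has outcomes $y_i\in\mathbb R^L$, values $Y_i\in\mathbb R^L$ of the endogenous regressor, and an $L\times p$ matrix $X_i$ of exogenous regressors with rows $x_{il}'$. The number $p$ is fixed.

Exogenous variables are nonrandom. Let $P$ be the projection on the columns of the instrument matrix $Z$, and let $M=I-P$. Their $L\times L$ blocks are $P_{ij}$ and $M_{ij}$. Designs and parameters may change with $n$. The letters $c$ and $K$ denote positive constants that do not depend on $i$ or $n$.

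**ASSUMPTION A1:** The stacked vector $Y$ satisfies $Y=\mu+v$, where $\mu=Z\pi$, $v\sim N(0,\sigma^2I)$ and $c\le\sigma^2\le K$. The pairs $(y_i,v_i)$ are independent across blocks.

**ASSUMPTION A2:** $M_{ii}\ge cI$ and $|\mu_i|+\|X_i\|\le K$.

For $L=1$, the first condition says that the leverages are bounded away from one. No sparsity or distribution is imposed on $\pi$.

Each block has a contrast $d_i\in\mathbb R^L$. It is either a unit vector, in which case the block is called *active*, or zero, in which case the block is used only in the first stage. Define

$$w_i(m)=(d_i'm,\ d_i'X_i)',\qquad w_i=w_i(\mu_i),\qquad \tau_i^2=d_i'(M_{ii}^{-1}-I)d_i,$$

$$\kappa_n=\lambda_{\min}\Big(\sum_iw_iw_i'\Big),\qquad k_n=\sum_id_i'P_{ii}d_i .$$

**ASSUMPTION A3:** $\sum_iX_i'd_id_i'X_i\ge cnI$ and $k_n+\kappa_n\ge cn$.

When $L=1$ and $d_i=1$, $k_n$ is the number of instruments and $\kappa_n$ has the order of the concentration parameter. Thus A3 covers strong instruments in any number, and proportionally many instruments of any strength.

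For a set $B$ of blocks with $M_{BB}$ nonsingular, put

$$S_B=Y_B-M_{BB}^{-1}(MY)_B,\qquad T_B=M_{BB}^{-1}-I .$$

The vector $S_B$ is the least squares prediction of $\mu_B$ from the other blocks. If $q(y_B,Y_B,m)$ is a polynomial in $m$, its *corrected version* is the finite sum

$$q^*=\sum_{j\ge0}\frac1{j!}\Big(-\frac{\sigma^2}2\nabla_m'T_B\nabla_m\Big)^jq\,\Big|_{m=S_B}. \tag{2.1}$$

**LEMMA 1:** Given Assumption A1, $E[q^*\mid y_B,Y_B]=q(y_B,Y_B,\mu_B)$.

Functions of a single block are corrected with $B=\{i\}$. For instance, $q_{0i}=|Y_i-m|^2-L\sigma^2$ leads to the first-stage equation

$$G_0=\sum_i\big(|Y_i-S_i|^2-\sigma^2\operatorname{tr}M_{ii}^{-1}\big)=0, \tag{2.2}$$

whose solution is $\hat\sigma^2$.

Each estimator below is based on a vector $G(\theta)=\sum_iq_i^*(\theta)$ whose first component is $G_0$. The first coordinate of $\theta$ is a trial value $\tilde\sigma^2$, which replaces $\sigma^2$ throughout, including in (2.1). With $\theta^\circ$ the true value, let

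$$A=E\,\frac{\partial G(\theta^\circ)}{\partial\theta'},\qquad V=\operatorname{Var}G(\theta^\circ).$$

## 3. ASYMPTOTIC PROPERTIES OF THE ESTIMATORS

We first leave the second stage unspecified except for its index.

**ASSUMPTION A4:** $L=2$, active blocks have $d_i=(1,-1)'/\sqrt2$, and

$$y_{il}=F_i(\gamma Y_{il}+x_{il}'\beta+\lambda v_{il},\ \eta_{il}),$$

where $\eta_{i1},\eta_{i2}$ are i.i.d. and independent of $v$, and $|F_i|\le K$. Moreover:

(a) $a=\gamma+\lambda\neq0$, and $b^\circ=(\gamma,\beta')'/(a\sigma^2)$ lies in a fixed known closed ball $\Theta$, at distance at least $c$ from its boundary.

(b) Let $H_i(z)=EF_i(a(\sigma^2z+v_{i1}),\eta_{i1})$. On each bounded interval, the derivatives $H_i'$ have a common sign and are uniformly bounded away from zero.

The functions $F_i$ and the laws of the $\eta_{il}$ are unknown and may differ across blocks. Condition (b) holds, for example, if $F_i(r,\eta)=F(r+\alpha_i,\eta)$ with bounded fixed effects $\alpha_i$, $c\le|a|\le K$, and $EF(r,\eta_{il})$ is a fixed nonconstant monotone function of $r$. Binary, ordered, censored, count and duration outcomes are therefore covered.¹ The index is defined only up to scale, and $(b^\circ,\sigma^2)$ determines $(\gamma,\beta,\lambda)$ up to scale.

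The condition $a\ne0$ says that the outcome responds to $v$ when the instruments are held fixed. It fails when the structural effect and the endogeneity cancel exactly, and in particular when both are zero.

**LEMMA 2:** Given Assumptions A1, A2 and A4, for all $b\in\Theta$,

$$E\big[(d_i'y_i)\exp\{-(b'w_i)(d_i'Y_i)\}\big]=\rho_i(b)\,w_i'(b^\circ-b), \tag{3.1}$$

where the $\rho_i$ are continuous, have a common sign, and satisfy $c\le|\rho_i|\le K$.

The function inside the expectation does not involve the link. It does involve $\mu_i$, but only through an exponential, which is very well approximated by polynomials. Let $J=\lceil2\log n/\log\log n\rceil$ and

$$q_{1i}(b)=(d_i'y_i)\,w_i(m)\sum_{j=0}^J\frac{\{-(b'w_i(m))(d_i'Y_i)\}^j}{j!}. \tag{3.2}$$

Put $G_1=\sum_iq_{1i}^*$, $G=(G_0,G_1')'$ and $\theta=(\tilde\sigma^2,b')'$. The estimator $\hat b$ minimizes $|G_1(\hat\sigma^2,b)|$ over $\Theta$.

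**ASSUMPTION A5:** (a) $\kappa_n\ge cn$. (b) $2(\gamma/a)^2\tau_i^2\le1-c$. (c) $E[y_{il}\mid v_{il}]$ has two continuous derivatives bounded by $K$, and $\operatorname{Var}(y_{il}\mid v_{il})\ge c$ for $|v_{il}|\le1$.

**THEOREM 1 (Unknown Link):**

(a) Given Assumptions A1, A2 and A4, for every $\epsilon>0$,

$$\hat b-b^\circ=O_p(n^{1/2+\epsilon}/\kappa_n).$$

(b) Given also Assumption A5, $\hat\theta-\theta^\circ=O_p(n^{-1/2})$ and $V^{-1/2}A(\hat\theta-\theta^\circ)\xrightarrow{D}N(0,I)$.

In the probit model, both the factor $n^\epsilon$ and condition A5(b) can be removed, and the scale can be estimated.

**ASSUMPTION A6:** $y_{il}=1\{y_{il}^{\dagger}>0\}$, where

$$y_{il}^\dagger=\gamma Y_{il}+x_{il}'\beta+\alpha_{il}+u_{il},\qquad d_i'\alpha_i=0,$$

and $\gamma,\beta,\alpha_{il}$ are bounded by $K$. The pairs $(u_{il},v_{il})$ are i.i.d. centered normal. The reduced-form error $\varepsilon_{il}=u_{il}+\gamma v_{il}$ has variance one,² and $\omega=\operatorname{Cov}(\varepsilon_{il},v_{il})$ satisfies $\omega^2\le(1-c)\sigma^2$.

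The usual simultaneous probit model has $L=1$, $d_i=1$ and $\alpha_i=0$. Larger blocks allow any bounded fixed effects that the contrasts would eliminate from a linear equation. The parameter $\omega$ corresponds to $a\sigma^2$ in A4.

Let $t_{il}=\gamma\mu_{il}+x_{il}'\beta+\alpha_{il}$, let $N_i=\prod_ly_{il}$, and let $\phi$ be the standard normal density. For polynomials $\chi$ in $v\in\mathbb R^L$, define

$$D_l\chi=v_l\chi-\sigma^2\,\partial\chi/\partial v_l,\qquad D=D_1\cdots D_L .$$

**LEMMA 3:** Given Assumptions A1 and A6, for every polynomial $\chi$,

$$E[N_i\,(D\chi)(v_i)]=\rho_i\,E\chi(\bar v_i),\qquad \rho_i=\omega^L\prod_l\phi(t_{il}), \tag{3.3}$$

where $\bar v_i\sim N(-\omega t_i,(\sigma^2-\omega^2)I)$.

The law of $\bar v_i$ is that of $v_i$ given $y_i^\dagger=0$. Thus the binary data reveal a *linear* normal model on the boundary between the two outcomes, up to an unknown weight $\rho_i$. We use the mean and variance equations of that model. Let $\delta^\circ=\omega(\gamma,\beta')'$ and $\varpi^\circ=\omega^2$, and put

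$$\chi_1=d_i'v+\delta'w_i(m),\qquad \chi_2=(d_i'v)\chi_1-|d_i|^2(\sigma^2-\varpi),$$

$$q_{1i}=N_i\,w_i(m)\,D\chi_1,\qquad q_{2i}=N_i\,D\chi_2 . \tag{3.4}$$

Here $D$ acts on $v$ with $m$ held fixed, after which $v$ is replaced by $Y_i-m$. At the true $\sigma^2$, Lemmas 1 and 3 give

$$Eq_{1i}^*=\rho_iw_iw_i'(\delta-\delta^\circ),\qquad Eq_{2i}^*=\rho_i|d_i|^2(\varpi-\varpi^\circ)-\delta^{\circ\prime}Eq_{1i}^* . \tag{3.5}$$

Now let $\theta=(\tilde\sigma^2,\delta',\varpi)'$, and let $G$ stack $G_0$, $\sum_iq_{1i}^*$ and $\sum_iq_{2i}^*$. Given $\hat\sigma^2$, the equations $G=0$ are linear in $(\delta,\varpi)$. Denote their solution by $(\hat\delta,\hat\varpi)$. Let $\hat\omega$ be the square root of $|\hat\varpi|$ that has the sign of $\sum_iy_i'(Y_i-S_i)$, and set $(\hat\gamma,\hat\beta')'=\hat\delta/\hat\omega$.

**THEOREM 2 (Simultaneous Probit):** Given Assumptions A1–A3 and A6, suppose that $|\omega|\ge c$ and $\kappa_n/\sqrt n\to\infty$. Then the estimator exists with probability tending to one, and:

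(a) $\hat\sigma^2-\sigma^2$ and $\hat\omega-\omega$ are $O_p(n^{-1/2})$, while $\hat\gamma-\gamma$ and $\hat\beta-\beta$ are $O_p(\sqrt n/\kappa_n)$;

(b) $V^{-1/2}A(\hat\theta-\theta^\circ)\xrightarrow{D}N(0,I)$.

In particular, the rate is $n^{-1/2}$ when $\kappa_n\ge cn$, for any number of instruments compatible with A2.

## 4. OPTIMALITY OF THE RATES

Fix a sequence of designs $(Z,X,d)$ that meet the requirements of A2 and A3 and have $k_n\ge cn$. In the model A6, fix $\beta$, $\sigma^2$, $\omega\neq0$ and a number $\gamma_0$, and set $\alpha=0$. Let $\mathcal P_n(\kappa)$ be the set of $(\gamma,\pi)$ such that $|\gamma-\gamma_0|\le1$, $\max|\mu_{il}|\le1$ and $\kappa_n\ge\kappa$.

**THEOREM 3 (Lower Bound):** Given Assumptions A1 and A6, there is $c_0>0$ with the following property. For every sequence $0<\kappa\le c_0n$ and all estimators $\tilde\gamma$ based on the latent data $(y^\dagger,Y)$,

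$$\liminf_n\ \sup_{\mathcal P_n(\kappa)}\Pr\big(|\tilde\gamma-\gamma|\ge c_0\min\{1,\sqrt n/\kappa\}\big)\ge\tfrac13 .$$

This is a quantitative form, for bounded first stages, of the impossibility result of Mikusheva and Sun (2022) for the linear model.

Theorem 2 holds along every parameter sequence, and hence uniformly over $\mathcal P_n(\kappa)$. It follows that uniformly consistent estimation in the probit model is possible if and only if $\kappa/\sqrt n\to\infty$, and that the minimax rate is then $\sqrt n/\kappa$. *Observing only the sign of the dependent variable changes neither the threshold nor the rate.*

For paired observations, this probit model is a special case of A4 with $b^\circ=(\gamma,\beta')'/\omega$. Hence Theorem 1(a) is optimal up to the factor $n^\epsilon$.

## 5. SOME TESTS

The summands $g_i=q_i^*$ are dependent because they share a first stage. Call two distinct blocks *separated* if $\|M_{ii}^{-1/2}M_{ij}M_{jj}^{-1/2}\|\le\frac12$. For such a pair let $h_{ij}=(q_iq_j')^*$, corrected with $B=\{i,j\}$. For all other pairs, including $i=j$, let $h_{ij}=0$. Define

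$$\hat V(\theta)=\sum_{i,j}(g_ig_j'-h_{ij}),\qquad \hat A=\partial G(\hat\theta)/\partial\theta'. \tag{5.1}$$

In the probit model $\hat V(\theta^\circ)$ is exactly unbiased for $V$. For the unknown link, $\hat V$ is computed with $\lceil\log\log n\rceil$ in place of $J$.

Let $\psi(\theta)$ be a scalar function with bounded first and second derivatives near $\theta^\circ$ and with $|\nabla\psi(\theta^\circ)|\ge c$.

**THEOREM 4 (Wald Tests):** Given the assumptions of Theorem 1(b), or those of Theorem 2 with $\psi$ affine in $\delta$,

$$\frac{\psi(\hat\theta)-\psi(\theta^\circ)}{\big[\nabla\psi(\hat\theta)'\hat A^{-1}\hat V(\hat\theta)(\hat A^{-1})'\nabla\psi(\hat\theta)\big]^{1/2}}\xrightarrow{D}N(0,1).$$

The sign of $\omega$ is estimated correctly with probability tending to one. The theorem therefore covers $\gamma$, each element of $\beta$, and $\operatorname{Cov}(u,v)=\omega-\gamma\sigma^2$. The last gives a test of exogeneity and a confidence interval for the degree of endogeneity.

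**THEOREM 5 (A Test Robust to Lack of Identification):** Given Assumptions A1–A3 and A6,

$$G(\theta^\circ)'\hat V(\theta^\circ)^{-1}G(\theta^\circ)\xrightarrow{D}\chi^2_{p+3}.$$

This result allows $\omega=0$ and, when $k_n\ge cn$, $\kappa_n=0$.

## 6. EXAMPLES

**Example 1:** Consider the usual simultaneous probit model. Put $e_i=Y_i-S_i$, $s_i^2=\hat\sigma^2/M_{ii}$, $r_i=s_i^2-\hat\sigma^2$ and $\hat w_i=(S_i,x_i')'$. Let $\iota$ be the first coordinate vector, and let

$$f=\sum_iy_i\big[(e_i^2-s_i^2)\hat w_i+2r_ie_i\iota\big].$$

The estimator of Theorem 2 is given by

$$\hat\delta=-\Big\{\sum_iy_i\big[e_i(\hat w_i\hat w_i'-r_i\iota\iota')+r_i(\hat w_i\iota'+\iota\hat w_i')\big]\Big\}^{-1}f,$$

$$\hat\varpi=-\frac{\sum_iy_i(e_i^3-3s_i^2e_i)+\hat\delta'f}{\sum_iy_ie_i}.$$

Suppose that the instruments are indicators of judges, each of whom hears $T$ cases. Then $M_{ii}=1-1/T$, so $T=2$ suffices. If the link is unknown, pair cases heard by different judges. Theorem 1(a) again requires only $T\ge2$, and A5(b) becomes $T>1+2(\gamma/a)^2$.

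**Example 2:** Consider a panel with a fixed number $T\ge3$ of periods and individual effects in both equations. Use pairs of periods within an individual as active blocks. Individual indicators alone give $M_{ii}\ge(1-2/T)I$, and further instruments may be added as long as A2 holds. Theorems 1 and 2 then apply. With $L=4$ and $d_i=(1,-1,-1,1)'/2$, Theorem 2 also covers two-way effects. There is no conflict with the zero information bound of Chamberlain (2010), because here the effects are independent of the first-stage shocks.

**Example 3:** In the simultaneous Tobit model one observes $y^+=\max(\varsigma y^\dagger,0)$, where the scale $0<\varsigma\le K$ is unknown. Theorem 2 applies to $y=1\{y^+>0\}$. Integrating by parts as in Lemma 3 gives $E[y^+(v^2-\sigma^2)]=\varsigma\omega^2\phi(t)$ and $E[yv]=\omega\phi(t)$. With $e=Y-S$, define

$$\hat\varsigma=\frac{\sum_{i,l}y^+_{il}\{e_{il}^2-\hat\sigma^2(M_{ii}^{-1})_{ll}\}}{\hat\omega\sum_{i,l}y_{il}e_{il}} .$$

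Lemma 1 and inequality (A.1) below give $\hat\varsigma-\varsigma=O_p(n^{-1/2})$. Hence the Tobit coefficients $\varsigma(\gamma,\beta')$ are also estimated at rate $\sqrt n/\kappa_n$.

## 7. CONCLUSION

With a normal first stage, a nonlinear structural equation can be estimated without consistent estimates of the control variable. The probit model has the same many-instrument rate as the linear model, and an unknown monotone link costs at most a factor $n^{o(1)}$.

The results concern one endogenous regressor. They use the homoskedastic normality of $v$ and the condition $\gamma+\lambda\ne0$. Optimality is established for rates and not for asymptotic variances, which may be large when $\gamma+\lambda$ is small. Whether the exact rate $n^{-1/2}$ is attainable for an unknown link without A5(b) remains open.

## APPENDIX

**Proof of Lemma 1:** Since $M\mu=0$, we have $S_B-\mu_B=-M_{BB}^{-1}M_{BB^c}v_{B^c}$. This vector is independent of $(y_B,Y_B)$. It is $N(0,\sigma^2T_B)$ because $M_{BB^c}M_{B^cB}=M_{BB}-M_{BB}^2$. Averaging a polynomial over this noise applies the operator $\exp(\sigma^2\nabla'T_B\nabla/2)$, which inverts the operator in (2.1). Q.E.D.

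**Proof of Lemma 2:** Both sides vanish for inactive blocks. For an active block, put $z_l=(\mu_{il},x_{il}')b^\circ$ and $s=b'w_i$. The index of observation $l$ is $a(\sigma^2z_l+v_{il})$. Multiplying the density of $v_i$ by $\exp(-sd_i'v_i-s^2\sigma^2/2)$ moves its mean to $-\sigma^2sd_i$. The left side of (3.1) is therefore

$$e^{-sd_i'\mu_i+s^2\sigma^2/2}\ \frac{H_i(z_1-s/\sqrt2)-H_i(z_2+s/\sqrt2)}{\sqrt2}.$$

The two arguments are bounded and differ by $\sqrt2\,w_i'(b^\circ-b)$. Take $\rho_i(b)$ to be the exponential factor times the average of $H_i'$ between them. The lower bound follows from A4(b). The upper bound follows from $H_i'(z)=E[v_{i1}F_i(a(\sigma^2z+v_{i1}),\eta_{i1})]$. Q.E.D.

**Proof of Lemma 3:** By linearity and independence it suffices to treat $L=1$. Let $\bar p(v)=\Pr(y=1\mid v)$. Given $v$, the variable $\varepsilon$ is normal with mean $\omega v/\sigma^2$ and constant variance. Hence $\bar p'(v)=(\omega/\sigma^2)f(-t\mid v)$, where $f$ is its conditional density. Integration by parts and Bayes' rule give

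$$E[y\,D\chi(v)]=\sigma^2E[\bar p'(v)\chi(v)]=\omega\phi(t)\,E[\chi(v)\mid\varepsilon=-t].$$

Given $\varepsilon=-t$, $v$ is $N(-\omega t,\sigma^2-\omega^2)$. Q.E.D.

The next four lemmas assume A1 and A2. Write $O_i=(y_i,Y_i)$ and stack the single-block predictions as $S=\mu+Cv$. The matrix $C=I-\operatorname{diag}(M_{ii})^{-1}M$ has zero diagonal blocks, and $\|C\|\le K$. Let $R$ be the largest absolute entry of $(Y,S)$. Normal tail bounds give $(ER^j)^{1/j}\le K\sqrt{j+\log n}$. In Lemma A1, $\nabla$ is the gradient in $S$.

**LEMMA A1:** Let $\Psi$ and $\Psi_1,\dots,\Psi_n$ be polynomials in $S$ whose coefficients are functions of $O_1,\dots,O_n$ with finite moments of all orders. Suppose that the coefficients of $\Psi_j$ do not depend on $O_j$. Then

$$\operatorname{Var}\Psi\le K\,E\Big[|\nabla\Psi|^2+\sum_j(\Psi-\Psi_j)^2+\sum_j|\nabla(\Psi-\Psi_j)|^2\Big].$$

In particular,

$$\operatorname{Var}\sum_if_i(O_i,S_i)\le K\sum_iE\big[f_i^2+|\nabla f_i|^2\big]. \tag{A.1}$$

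**Proof:** We use the Efron–Stein and Gaussian Poincaré inequalities (Boucheron, Lugosi and Massart (2013), Theorems 3.1 and 3.20). Let $E_j$ and $\operatorname{Var}_j$ integrate over block $j$ only. The first inequality gives

$$\operatorname{Var}\Psi\le\sum_jE\operatorname{Var}_j\Psi\le2\sum_jE\big[(\Psi-\Psi_j)^2+\operatorname{Var}_j\Psi_j\big].$$

The function $\Psi_j$ depends on block $j$ only through the term $C_{\cdot j}v_j$ in $S$. The second inequality thus gives $\operatorname{Var}_j\Psi_j\le\sigma^2E_j|C_{\cdot j}'\nabla\Psi_j|^2$. Now write $\nabla\Psi_j=\nabla\Psi-\nabla(\Psi-\Psi_j)$, and use $\sum_j|C_{\cdot j}'\nabla\Psi|^2=|C'\nabla\Psi|^2$ and $\|C_{\cdot j}\|\le\|C\|$. For (A.1), take $\Psi_j=\Psi-f_j$. Q.E.D.

**LEMMA A2:** Let $\Psi=\sum_i(N_ip_i+\tilde p_i)$, where $p_i$ and $\tilde p_i$ are polynomials in $(Y_i,S_i)$ with bounded degrees and coefficients. Let $N_i$ be a function of $y_i$ such that $N_i$ and the continuous first and second derivatives of $E[N_i\mid v_i]$ are bounded by $K$. If $\operatorname{Var}\Psi\ge cn$, then $(\Psi-E\Psi)/(\operatorname{Var}\Psi)^{1/2}\xrightarrow{D}N(0,1)$.

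**Proof:** Let $\bar\Psi=E[\Psi\mid v]$. Given $v$, $\Psi-\bar\Psi$ is a sum of independent centered terms, with variance $W=\sum_i\operatorname{Var}(N_i\mid v_i)p_i^2$. By (A.1), $W-EW=O_p(\sqrt n)$. The conditional third absolute moments sum to $O_p(n)$. Hence the conditional characteristic function of $(\Psi-\bar\Psi)/\sqrt n$ at $s$ is $\exp(-s^2EW/2n)+o_p(1)$.

For $\bar\Psi$ we use Chatterjee (2009, Theorem 2.2). Let $f$ be a $C^2$ function of a standard normal vector, with finite fourth moment. Then the total variation distance between its law and the normal law with the same mean and variance is at most

$$2\sqrt5\,(E|\operatorname{grad}f|^4)^{1/4}(E\|\operatorname{Hess}f\|^4)^{1/4}/\operatorname{Var}f .$$

The function $\bar\Psi$ is a sum of functions of $(v_i,(Cv)_i)$. Since $\|C\|\le K$, the gradient factor is $O(\sqrt n)$ and the Hessian has operator norm at most $K(1+R)^K$. The distance therefore tends to zero along any subsequence with $\operatorname{Var}\bar\Psi\ge n^{3/4}$. Along the remaining indices, $(\bar\Psi-E\bar\Psi)/\sqrt n\to0$ in mean square.

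In both cases the characteristic function of $(\bar\Psi-E\bar\Psi)/\sqrt n$ is $\exp(-s^2\operatorname{Var}\bar\Psi/2n)+o(1)$. The result follows because $\operatorname{Var}\Psi=EW+\operatorname{Var}\bar\Psi$ lies between $cn$ and $Kn$. Q.E.D.

**LEMMA A3:** Let the $y_i$ be bounded. Let the entries of $q_i$ be polynomials in $(O_i,m,\theta)$ of degree at most $r=O(\log\log n)$, with coefficients bounded by $K^r$. Suppose that $\max_i|Eq_i^*(\theta^\circ)|\to0$. Then:

(a) $\hat V(\theta^\circ)-\operatorname{Var}\sum_iq_i^*(\theta^\circ)=o_p(n)$;

(b) on bounded sets, $\sup_\theta\|\partial\hat V/\partial\theta\|$ is $O_p(n^{1+\epsilon})$ for every $\epsilon>0$, and is $O_p(n)$ if $r$ is bounded.

**Proof:** Since $M$ is a projection, $\sum_j\|M_{ij}\|^2\le L$. Distinct blocks that are not separated have $\|M_{ij}\|\ge c$, so there are $O(n)$ such pairs. For separated pairs, Lemma 1 and independence give $Eh_{ij}=Eg_iEg_j'$. The bias of $\hat V(\theta^\circ)$ is thus a sum of $O(n)$ terms $Eg_iEg_j'$, which is $o(n)$.

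Next, $(MY)_i=M_{ii}(Y_i-S_i)$. Hence, for a separated pair, $h_{ij}$ is a polynomial in $(O_i,S_i,O_j,S_j,\theta)$. Its coefficients depend on $M_{ij}$ only through $M_{BB}^{-1}$, and it reduces to $g_ig_j'$ when $M_{ij}$ is set to zero. On the segment from zero to $M_{ij}$ we have $M_{BB}\ge cI$. Taylor's formula in $M_{ij}$ therefore writes each entry of $\hat V$ as a sum of expressions of the forms

$$\sum_if_i,\qquad \sum_{i\ne j}\Gamma_{ij}f_i\tilde f_j,\qquad \sum_{i\ne j}\|M_{ij}\|^2f_{ij}. \tag{A.2}$$

Here $f_i,\tilde f_i$ are polynomials in $(O_i,S_i,\theta)$, and $f_{ij}$ is a polynomial in the variables of both blocks and $\theta$. The number $\Gamma_{ij}$ is the entry of $M_{ij}$ in a fixed position. Setting $\Gamma_{ii}=0$, we have $\|\Gamma\|\le2$.

The linear term factors as shown because, at $M_{ij}=0$, $M_{BB}^{-1}$ and its derivative are built from $M_{ii}^{-1}$ and $M_{jj}^{-1}$. For pairs that are not separated, we keep the same linear term and absorb the difference in $f_{ij}$, using $\|M_{ij}\|\ge c$.

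All degrees are $O(r)$, and the coefficients and the number of expressions are at most $(2r)^{Kr}$. For bounded $\theta$, the polynomials and their first derivatives are thus bounded by $\Lambda=\{2r(1+R)\}^{Kr}$. Every fixed moment of $\Lambda$ is $n^{o(1)}$.

Apply Lemma A1 to each expression, with $\Psi_j$ obtained by deleting the terms that contain the index $j$. For the second form,

$$\Psi-\Psi_j=f_j(\Gamma\tilde f)_j+\tilde f_j(\Gamma'f)_j .$$

Since $|\Gamma\tilde f|^2+|\Gamma'f|^2\le8n\Lambda^2$ and $\sum_{i,j}\Gamma_{ij}^2\le Ln$, each of the three terms in Lemma A1 is at most $Kn\Lambda^4$. For the first and third forms the bound is $Kn\Lambda^2$, by $\sum_j\|M_{ij}\|^2\le L$. Each entry of $\hat V(\theta^\circ)$ thus has variance at most $n^{1+o(1)}$, which proves (a).

The derivatives in $\theta$ are again of the forms (A.2). Part (b) follows from $|f'\Gamma\tilde f|\le2|f||\tilde f|$ and $\sum_{i,j}\|M_{ij}\|^2\le Ln$. In general one bounds the polynomials by $\Lambda$. When $r$ is bounded, their suprema over $\theta$ have bounded moments. Q.E.D.

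**LEMMA A4:** (a) $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$. (b) Write $G(\theta^\circ)=(G_0,G_+')'$. If $V\le KnI$ and $E\operatorname{Var}(G_+\mid v)\ge cnI$, then $V\ge c'nI$ for some $c'>0$.

**Proof:** Part (a) follows from Lemma 1 and (A.1). For (b), note that $G_0$ is a centered quadratic form in $v$ with matrix $(I-C)'(I-C)$. This matrix has trace at least $nL$, so $\operatorname{Var}G_0\ge2\sigma^4nL$. The standard deviation of $\zeta_0G_0+\zeta_+'G_+$ is therefore at least $\sqrt n(c|\zeta_0|-K|\zeta_+|)$. It is also at least $c\sqrt n|\zeta_+|$, because $G_0$ is a function of $v$. Together these bounds give (b). Q.E.D.

**Proof of Theorem 1:** Put $N_i=d_i'y_i$, $U_i=d_i'Y_i$ and $\hat w_i=w_i(S_i)$. The corrected $j$-th term of (3.2) is $g_{ij}=N_i(-U_i)^jp_{ij}$, where $p_{ij}$ is the coefficient of $z^j$ in

$$(\hat w_i-zb_1\tilde\sigma^2\tau_i^2\iota)\exp\big(zb'\hat w_i-z^2b_1^2\tilde\sigma^2\tau_i^2/2\big). \tag{A.3}$$

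Let $\theta$ range over a bounded ball. Choose $\nu\in[c,K]$ such that $\nu\ge b_1^2\tau_i^2(\sigma^2+|\tilde\sigma^2-\sigma^2|)$ on this ball for all $i$. For complex $z$ with real part $z_1$ and imaginary part $z_2$, the expected squared modulus of the exponential in (A.3) is

$$\exp\big\{2z_1b'w_i+b_1^2\tau_i^2[z_1^2(2\sigma^2-\tilde\sigma^2)+z_2^2\tilde\sigma^2]\big\}\le e^{K|z|+\nu|z|^2}.$$

Let $\partial$ denote a derivative in $(\theta,S_i)$ of any fixed order, possibly zero. Applied to (A.3), it gives the same exponential times a polynomial in $(z,\hat w_i)$. Exponential tilting moves the mean of $\hat w_i$ by $O(|z|)$, so the result has $L^2$ norm at most $Ke^{K|z|+\nu|z|^2/2}$. For $j\geq1$, Cauchy's formula on the circle $|z|^2=j/\nu$ yields

$$\|\partial p_{ij}\|_2\le Ke^{K\sqrt j}(e\nu/j)^{j/2}.$$

The inequality $U^{2j}\le\{2j/(es)\}^{2j}e^{s|U|}$, with $s=\sqrt{2j}/\sigma$, gives $\|U_i^j\|_2\le Ke^{K\sqrt j}(2j\sigma^2/e)^{j/2}$. Since $U_i$ and $S_i$ are independent and $N_i$ is bounded, for all $j\ge0$,

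$$\|\partial g_{ij}\|_2\le Ke^{K\sqrt j}(2\sigma^2\nu)^{j/2}. \tag{A.4}$$

Let $\bar G(b)=\sum_i\rho_i(b)w_iw_i'(b^\circ-b)$. By Lemmas 1 and 2, $EG_1(\sigma^2,b)-\bar G(b)$ comes only from truncating the exponential series. This difference and its derivative in $b$ are bounded on $\Theta$ by

$$n\sum_{j>J}K^jj^{j/2}/j!\ \le\ nK^JJ^{-J/2}=n^{o(1)}. \tag{A.5}$$

(a) By (A.1) and (A.4), each derivative of $G_1$ in $\theta$ has mean and variance bounded by $nK^J$. Sobolev's inequality bounds the supremum of a function on a ball by the $L^2$ norms of finitely many of its derivatives. Hence $\sup_\theta|G_1-EG_1|=O_p(\sqrt nK^J)$. Together with Lemma A4(a) and (A.5), this gives

$$\Delta_n:=\sup_{b\in\Theta}|G_1(\hat\sigma^2,b)-\bar G(b)|=O_p(n^{1/2+\epsilon}),$$

because $K^J=n^{o(1)}$. Since $\bar G(b^\circ)=0$, Lemma 2 and the definition of $\hat b$ imply $c\kappa_n|\hat b-b^\circ|\le|\bar G(\hat b)|\le2\Delta_n$.

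(b) We have $\sigma^2b_1^\circ=\gamma/a$. By A5(b), on a ball of small fixed radius around $\theta^\circ$ we may take $2\sigma^2\nu=1-c/2$. The bounds (A.4) are then summable in $j$. Consequently $V\le KnI$, $\|A\|\le Kn$, and $\partial G(\theta^\circ)/\partial\theta'-A=O_p(\sqrt n)$. By Sobolev's inequality, the second derivatives of $G$ are $O_p(n)$ uniformly on the ball.

The matrix $A$ is block triangular. By (A.5), its diagonal blocks are $-\sum_i\operatorname{tr}M_{ii}^{-1}$ and $-\sum_i\rho_i(b^\circ)w_iw_i'+o(n)$. Thus $\|A^{-1}\|\le K/n$. By part (a), with probability tending to one $\hat b$ is interior and $\partial G_1/\partial b'$ is nonsingular at $\hat\theta$. The first-order condition then gives $G(\hat\theta)=0$, so that

$$\hat\theta-\theta^\circ=-A^{-1}(I+o_p(1))\,G(\theta^\circ). \tag{A.6}$$

To bound $V$ below, write $q_{1i}^*=N_ip_i$. On the cube $\{|v_{il}|\le1,\ l=1,2\}$, the truncated exponential at $m=\mu_i$ is at least $c$ for large $n$, and $\operatorname{Var}(N_i\mid v_i)\ge c$ for active blocks. Jensen's inequality and Lemma 1 give $E[(\zeta'p_i)^2\mid v_i]\ge c(\zeta'w_i)^2$ on this cube. Hence $E\operatorname{Var}(G_1\mid v)\ge c\sum_iw_iw_i'\ge cnI$, and Lemma A4 gives $V\ge cnI$.

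Finally, fix $J_0$. By (A.1) and (A.4), the terms with $j>J_0$ have total variance at most $n\epsilon(J_0)$, where $\epsilon(J_0)\to0$ as $J_0\to\infty$. For large $J_0$, Lemma A2 applies to every sequence of unit linear combinations of $G_0$ and the remaining terms. Let $n\to\infty$ and then $J_0\to\infty$. Since $EG(\theta^\circ)=o(\sqrt n)$ by (A.5), we obtain

$$V^{-1/2}G(\theta^\circ)\xrightarrow{D}N(0,I). \tag{A.7}$$

Together with (A.6), this proves (b). Q.E.D.

**Proof of Theorem 2:** By (3.5), $EG(\theta^\circ)=0$, and by (A.1), $V\le KnI$. We first show that $V\ge cnI$, using only A1–A3 and A6.

For an active block, write $\zeta_1'q_{1i}^*+\zeta_2q_{2i}^*=N_ip_i$. Let $p_i^0$ be the uncorrected polynomial and $\dot p_i$ its gradient in $m$ at fixed $Y_i$, both evaluated at $m=\mu_i$. Lemma 1 and integration by parts give

$$E[p_i\mid v_i]=p_i^0,\qquad E[p_i(S_i-\mu_i)\mid v_i]=\sigma^2T_i\dot p_i .$$

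By Bessel's inequality, $E[p_i^2\mid v_i]\ge(p_i^0)^2+\sigma^2|T_i^{1/2}\dot p_i|^2$.

On the cube $[-1,1]^L$ we have $\operatorname{Var}(N_i\mid v_i)\ge c$. Let $\|\cdot\|_\square$ be the $L^2$ norm on this cube. On polynomials of bounded degree it is equivalent to the norm of the coefficients. Moreover $D$ is injective, since it multiplies the part of highest degree by $\prod_lv_l$.

Now $p_i^0=D[(\zeta_1'w_i)\chi_1+\zeta_2\chi_2]$. The bracket has quadratic part $\zeta_2(d_i'v)^2$ and linear part $(\zeta_1'w_i+\zeta_2\delta^{\circ\prime}w_i)d_i'v$. Therefore

$$\|p_i^0\|_\square\ge c(|\zeta_1'w_i|+|\zeta_2|),\qquad\|D\chi_1\|_\square\ge c .$$

Let $\zeta_{11}$ be the first coordinate of $\zeta_1$. Then $\dot p_i$ equals $\zeta_{11}d_iD\chi_1$ plus terms of norm at most $K(|\zeta_1'w_i|+|\zeta_2|)$. Since $T_i\le KI$, it follows that

$$E[\operatorname{Var}(N_i\mid v_i)p_i^2]\ge c\big[(\zeta_1'w_i)^2+\zeta_{11}^2\tau_i^2+\zeta_2^2\big]. \tag{A.8}$$

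By A3 there are at least $cn$ active blocks, and either $\kappa_n\ge cn$ or $k_n\ge cn$. In the first case, the sum of (A.8) over active blocks is at least $cn(|\zeta_1|^2+\zeta_2^2)$. In the second case, the same bound follows from

$$\sum_i\tau_i^2\ge k_n\qquad\text{and}\qquad\sum_i(\zeta_1'w_i)^2\ge cn|\zeta_1|^2-Kn\zeta_{11}^2 .$$

Lemma A4 now gives $V\ge cnI$, and Lemma A2 gives (A.7).

Next index the blocks of $A$ by $0,1,2$. The matrix is lower block triangular, with $\|A\|\le Kn$ and $|A_{00}|\ge cn$. By (3.5),

$$A_{11}=\sum_i\rho_iw_iw_i',\qquad A_{21}=-\delta^{\circ\prime}A_{11},\qquad A_{22}=\sum_i\rho_i|d_i|^2 .$$

The $\rho_i$ have a common sign and $|\rho_i|\ge c$. Hence $\|A_{11}^{-1}\|\le K/\kappa_n$, $|A_{22}|\ge cn$, and $A_{21}A_{11}^{-1}$ is bounded. Forward substitution shows that

$$\text{the }\delta\text{ rows of }A^{-1}\text{ are }O(1/\kappa_n),\text{ and its other two rows are }O(1/n). \tag{A.9}$$

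The vector $G$ is a polynomial in $\theta$ and is affine in $(\delta,\varpi)$. Its coefficients have means $O(n)$ and, by (A.1), fluctuations $O_p(\sqrt n)$. Starting from $\theta^\circ$, first move the variance to $\hat\sigma^2$ and then move $(\delta,\varpi)$. For every $\theta$ with first coordinate $\hat\sigma^2$, this gives

$$G(\theta)=G(\theta^\circ)+\bar A(\theta-\theta^\circ),\qquad\bar A-A=O_p(\sqrt n),$$

where $\bar A$ does not depend on $(\delta,\varpi)$. By (A.9), $\bar AA^{-1}=I+O_p(\sqrt n/\kappa_n)=I+o_p(1)$. Thus $\hat\theta$ exists with probability tending to one and satisfies (A.6). This proves (b).

By (A.6) and (A.9), $\hat\delta-\delta^\circ=O_p(\sqrt n/\kappa_n)$ and $\hat\varpi-\omega^2=O_p(n^{-1/2})$. Finally, $\sum_iy_i'(Y_i-S_i)$ has mean $\omega\sum_{i,l}\phi(t_{il})$ and variance $O(n)$. It therefore has the sign of $\omega$ with probability tending to one, and (a) follows. Q.E.D.

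**Proof of Theorem 3:** The vectors $(y_{il}^\dagger-x_{il}'\beta,\ Y_{il})'$ are independent $N(\mu_{il}(\gamma,1)',\Omega)$, where $\Omega$ is fixed and nonsingular. Write

$$\Omega^{-1/2}(\gamma,1)'=r(\gamma)(\cos\vartheta(\gamma),\sin\vartheta(\gamma))'.$$

For $|\gamma-\gamma_0|\le1$, the angle $\vartheta$ is Lipschitz and $0<r_-\le r(\gamma)\le r_+$. We put a prior on $m=r(\gamma)\mu$.

Let $Q$ be the projection on the subspace of vectors $m$ in the column space of $Z$ with $\sum_iX_i'd_id_i'm_i=0$. Let $k'=\sum_id_i'Q_{ii}d_i\ge k_n-p$ and $\rho=2r_+^2\kappa/k'$. The prior is $N(0,\rho Q)$ conditioned on the cube $\{\max|m_{il}|\le r_-\}$.

Before conditioning, $\rho^{-1}\sum_i(d_i'm_i)^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,1]$ that sum to $k'$. Its Laplace transform at $s>0$ is at most $e^{-sk'+s^2k'}$. Taking $s=1/4$ shows that it falls below $k'/2$ with probability at most $e^{-k'/16}$.

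By Šidák (1967), a centered normal vector lies in a centered cube with probability at least the product of the marginal probabilities. Here this product is at least $\Pr(\sqrt\rho\,|N(0,1)|\le r_-)^{nL}$, which exceeds $e^{-k'/32}$ if $c_0$ is small. With prior probability tending to one, therefore, $\sum_i(d_i'\mu_i)^2\ge\kappa$. The matrix $\sum_iw_iw_i'$ is block diagonal by the choice of $Q$. For small $c_0$ it follows that $\kappa_n\ge\kappa$, so the parameters lie in $\mathcal P_n(\kappa)$.

After standardization by $\Omega^{-1/2}$, the marginal law of the data depends on $\gamma$ only through $\vartheta$. Rotating by $\vartheta$ turns the data into $W_1=m+\xi_1$ and $W_2=\xi_2$, where $\xi_1,\xi_2$ are independent standard normal vectors. The score for $\vartheta$ is $E[m\mid W_1]'W_2$. The Fisher information is thus $E|E[m\mid W_1]|^2$, for every $\vartheta$.

On the range of $Q$, the posterior of $m$ is a normal law with covariance $\rho(1+\rho)^{-1}I$ restricted to a convex set. Such a restriction does not increase the covariance matrix (Brascamp and Lieb (1976)). The posterior covariance is the Jacobian of the posterior mean, and the posterior mean vanishes at $W_1=0$ by symmetry. Hence $|E[m\mid W_1]|\le\rho|W_1|$, and the information is at most $K\rho^2n\le K\kappa^2/n$.

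Integrating the score in $\vartheta$ shows that the marginal laws at $\gamma_0$ and $\gamma_1$ are within total variation distance $K|\gamma_1-\gamma_0|\kappa/\sqrt n$. Take $\gamma_1=\gamma_0+2c_0\min\{1,\sqrt n/\kappa\}$, with $c_0$ so small that this distance is at most $1/4$. The two error probabilities of $\tilde\gamma$ then sum to at least $3/4$. The supremum over $\mathcal P_n(\kappa)$ is therefore at least $3/8-o(1)$. Q.E.D.

**Proof of Theorem 4:** In both cases $cnI\le V\le KnI$, and (A.6) and (A.7) hold. Lemma A3 and the rates for $\hat\theta$ give $\hat V(\hat\theta)=V+o_p(n)$. For the unknown link we also use (A.1) and (A.4), which show that replacing $J$ by $\lceil\log\log n\rceil$ changes $V$ by $o(n)$.

Put $\zeta'=\nabla\psi(\theta^\circ)'A^{-1}$, so that $|\zeta|\ge c/n$. The second-order remainder in the expansion of $\psi(\hat\theta)$ is $o_p(n^{-1/2})$. In the probit case this holds because each of its terms contains $\hat\sigma^2-\sigma^2$ or $\hat\varpi-\omega^2$. Hence

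$$\psi(\hat\theta)-\psi(\theta^\circ)=-\zeta'G(\theta^\circ)+o_p(\sqrt n|\zeta|).$$

It remains to show that $\nabla\psi(\hat\theta)'\hat A^{-1}=\zeta'+o_p(|\zeta|)$. For the unknown link this follows from $\hat A-A=o_p(n)$ and $\|A^{-1}\|\le K/n$.

In the probit case, the $\delta$ columns of $\hat A-A$ are $O_p(\sqrt n)$ and the others are $o_p(n)$. By (A.9), $\hat AA^{-1}=I+o_p(1)$. Similarly, the $\delta$ coordinates of $\nabla\psi(\hat\theta)-\nabla\psi(\theta^\circ)$ are $O_p(n^{-1/2})$ and the others are $o_p(1)$. By (A.9), the product of this difference with $A^{-1}$ is $o_p(1/n)$. Q.E.D.

**Proof of Theorem 5:** The first part of the proof of Theorem 2 gives $V\ge cnI$ and (A.7) under the stated assumptions. Lemma A3(a) gives $\hat V(\theta^\circ)=V+o_p(n)$. Q.E.D.

## FOOTNOTES

1. An unbounded outcome is first replaced by a bounded increasing transformation of itself.

2. Coefficients under the other usual normalizations are recovered from $\operatorname{Var}u=1-2\gamma\omega+\gamma^2\sigma^2$ and $\operatorname{Var}(u\mid v)=1-\omega^2/\sigma^2$.
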